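# Masking and Mixing in Generative Masked Language Modeling: One Identity and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2024) bound the asymptotic variance of masked prediction by $C\mathcal I^{-1}$, where $\mathcal I$ is the Fisher information and $C$ is the Poincaré constant of the associated block dynamics. We give a short proof of this theorem, with the same constant and including masks that depend on the sequence. The proof expands a single instance of Bayes' rule. It uses no information matrix equality, no second derivatives of the model, and no Markov chain on sequence–mask pairs. The same expansion shows that larger masks never increase the variance, and it yields asymptotic normality directly.

## 1 Introduction

A generative masked language model is trained to fill in hidden parts of a sequence, and it generates by repeatedly hiding and refilling them. The main theorem of Li et al. (2024) connects the two procedures: if the sampler has Poincaré constant $C$, then training loses at most a factor $C$ in efficiency relative to maximum likelihood. This is their Theorem 2, extended to adaptive masks in their Theorem 3. Their proof, the only one we know of the general statement, has three stages:

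1. *Information matrix equality:* the loss is differentiated twice, and its expected Hessian is matched with the separately computed covariance of its gradient (their Appendices A and C.2).
2. *Dirichlet form:* the sampler is lifted to sequence–mask pairs and its transition matrix is expanded (Appendix C.3).
3. *Comparison:* the gradient covariance is decomposed and the Poincaré inequality is applied (Appendix C.4). As printed, this stage needs a repair; see Remark 1.

This suggests two questions:

- **(Q1)** Can one calculation give the Hessian, the gradient covariance, and their relation to the sampler?
- **(Q2)** Do adaptive masks and comparisons between mask sizes need calculations of their own?

**Our contributions.** We center the log-likelihood ratio given the masked sequence, and only then expand in the parameter. The term that would require second derivatives of the model then has mean exactly zero. This gives:

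- A **short proof of the main theorem** at full strength, using one derivative of the model at one point (Theorem 1). The whole proof is Appendix A.
- **Adaptive masks** with no extra work (Section 2.2.2), and **monotonicity in the mask size** in a few lines (Theorem 2).
- **Asymptotic normality** from the central limit theorem, so that no result on M-estimators is imported (Proposition 1).

For completeness, Section 2.3 recovers the finite-sample theorem of Li et al. by a separate, standard argument.

## 2 Theoretical framework

### 2.1 Setup and notation

Let $\Omega$ be finite, let $p$ be a distribution on $\mathcal X=\Omega^N$, and let $\{p_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$ be a family of distributions on $\mathcal X$. Draw $X\sim p$. Then draw a mask $K\subseteq[N]$ from a known rule $p_{\mathcal K}(\cdot\mid X)$ that does not involve $\theta$. The *masked sequence* is
$$Y:=(K,X_{-K}).$$
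Expectations refer to this law of $(X,Y)$. Writing $W(y\mid x)$ for the law of $Y$ given $X=x$, set
$$p_\theta(x\mid y):=\frac{p_\theta(x)W(y\mid x)}{\sum_{x'}p_\theta(x')W(y\mid x')}. \tag{1}$$
This is the conditional $p_\theta(x_K\mid x_{-K},K)$ of Li et al. If $K$ is independent of $X$, it reduces to $p_\theta(x_K\mid x_{-K})$.

**Definition 1 (Weighted pseudolikelihood).** Put $\ell_\theta:=-\log p_\theta(X\mid Y)$ and $L(\theta):=\mathbb E\,\ell_\theta$. The *maximum pseudolikelihood estimator* (MPLE) minimizes the average $\hat L(\theta)$ of $\ell_\theta$ over $n$ independent copies of $(X,Y)$.

**Definition 2 (Block dynamics and Poincaré inequality).** A step of the *block dynamics* masks $X$ to obtain $Y$, and then draws a fresh $X'\sim p(\cdot\mid Y)$. Its Dirichlet form is
$$\mathcal E(f,f):=\tfrac12\,\mathbb E\big[(f(X)-f(X'))^2\big].$$
The dynamics satisfies a *Poincaré inequality* with constant $C$ if $\operatorname{Var}f(X)\le C\,\mathcal E(f,f)$ for all $f:\mathcal X\to\mathbb R$.

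**Assumption 1 (Realizability and one derivative).** We have $p=p_{\theta^*}$ for an interior point $\theta^*$ of $\Theta$. For each $x$, the map $\theta\mapsto\log p_\theta(x)$ is finite near $\theta^*$ and differentiable at $\theta^*$.

The *score* is $s(x):=\nabla_\theta\log p_\theta(x)|_{\theta=\theta^*}$, and the *Fisher information* is $\mathcal I:=\operatorname{Cov}s(X)$. Beyond realizability, Assumption 1 asks only that the score exist. Li et al. further require gradients and Hessians of all log-conditionals at all parameters. If the $p_\theta$ share a smaller support, replace $\mathcal X$ by that support.

### 2.2 Asymptotic efficiency via Bayes' rule

As in Li et al., the asymptotic variance of the MPLE is
$$\Gamma_{PL}:=H^{-1}VH^{-1}.$$
Here $V:=\operatorname{Cov}(\nabla_\theta\ell_\theta|_{\theta=\theta^*})$, and $H$ is the symmetric matrix satisfying
$$L(\theta^*+h)=L(\theta^*)+\tfrac12h^\top Hh+o(\|h\|^2).$$
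Under their assumptions $L$ is twice differentiable, so $H=\nabla^2L(\theta^*)$ by Taylor's theorem.

#### 2.2.1 Fast mixing implies small variance

**Theorem 1 (Main theorem; Theorems 2 and 3 of Li et al.).** *Let Assumption 1 hold, with $\mathcal I$ invertible. For any masking rule, adaptive or not, whose block dynamics satisfies a Poincaré inequality with constant $C$, the matrix $H$ is invertible and*
$$\Gamma_{PL}\preceq C\,\mathcal I^{-1}.$$

The proof concerns the part of the score that cannot be predicted from the masked sequence:
$$g:=s(X)-\mathbb E[s(X)\mid Y],\qquad D:=\mathbb E[gg^\top].$$

**Lemma 1 (The Dirichlet form of the score).** *Under Assumption 1, $H=V=D$, and*
$$v^\top Dv=\mathcal E(v^\top s,\,v^\top s)\qquad\text{for all }v\in\mathbb R^d.$$

Both statements are proved in Appendix A.

**Remark 1 (The test function).** We apply the Poincaré inequality to $v^\top s$. Appendix C.4 of Li et al. applies it to the conditional score, which is $v^\top g$. The variance of that function is $v^\top Dv$, so the printed step gives only $D\succeq D/C$. The matrices $D$ and $\mathcal I$ differ in general: for a family of product distributions with one uniformly masked position, $D=\mathcal I/N$. The statement of their theorem is unaffected.

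#### 2.2.2 Adaptive masking: no further argument is needed

Our proof never uses independence of $K$ and $X$. For adaptive masks, Li et al. work with functions $f(X,K)$ and the form $\mathbb E\operatorname{Var}(f\mid X_{-K},K)$. By (5) below, this form agrees with ours on functions of $X$ alone. Their Poincaré hypothesis therefore implies ours with the same constant, and Theorem 1 contains their adaptive theorem.

The weaker hypothesis matters. Their form vanishes on functions of $K$ alone, so it can satisfy a Poincaré inequality for all $f(X,K)$ only if $K$ is almost surely constant.

#### 2.2.3 Larger masks never increase the variance

Let $\Gamma^k_{PL}$ be the asymptotic variance when $K$ is a uniform $k$-subset of $[N]$, independent of $X$.

**Theorem 2 (Monotonicity; Theorem 1 of Li et al.).** *Under Assumption 1, if $k<N$ and $\Gamma^k_{PL}$ is defined, then so is $\Gamma^{k+1}_{PL}$, and $\Gamma^{k+1}_{PL}\preceq\Gamma^k_{PL}$.*

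The proof is in Appendix B.

#### 2.2.4 The limiting distribution

Li et al. cite van der Vaart (1998, Theorem 5.23) for the fact that $\Gamma_{PL}$ is the covariance of the estimator's limit law. The same citation would serve here, but the fact also follows from the expansion in Appendix A.

**Proposition 1 (Asymptotic normality).** *Let Assumption 1 hold, let $D\succ0$, and let $S$ be a sufficiently small neighborhood of $\theta^*$. If an estimator $\hat\theta_n$ lies in $S$ and minimizes $\hat L$ over $S$ with probability tending to one, then*
$$\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\mathcal N(0,D^{-1}).$$

This covers the local minimizers considered by Li et al., as well as any consistent global minimizer. The proof is in Appendix C.

### 2.3 Finite-sample bounds in total variation

This section does not use Assumption 1. Each of the $n$ sequences now receives $m$ conditionally independent masks, and $\hat L$ averages all $nm$ losses. Let $\bar C_{AT}(q)$ be the block approximate tensorization constant of $q$, so that for every distribution $\mu$,
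$$D_{\rm KL}(\mu,q)\le\bar C_{AT}(q)\;\mathbb E_{X\sim\mu,\;Y\sim W(\cdot\mid X)}\,D_{\rm KL}\big(\mu(\cdot\mid Y),q(\cdot\mid Y)\big).$$

**Theorem 3 (Generalization; implies Theorem 4 of Li et al.).** *Let $\beta,\delta\in(0,1)$ and $\epsilon>0$. Suppose that $p_\theta(X\mid Y)\ge\beta$ almost surely for every $\theta$. Suppose also that $\Theta$ has a partition into $M$ cells, with $|\ell_\theta-\ell_{\theta'}|\le\epsilon/2$ whenever $\theta,\theta'$ share a cell. Then with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*
$$D_{\rm TV}(p_\theta,p)^2\le\frac{\bar C_{AT}(p_\theta)}2\left(\hat L(\theta)+\sqrt{\frac{\ln(M/\delta)}{2n}}\,\ln\frac1\beta+\epsilon\right).$$

The bound of Li et al. has $8M$ in place of $M$, and two further positive terms that are exponential in $N$. The proof is in Appendix D.

## 3 Related works

**Pseudolikelihood.** The estimator goes back to Besag (1975), and the theorems reproved here are due to Li et al. (2024). The matrix $D$ is the classical *missing information* of Orchard and Woodbury (1972) and Louis (1982). For exponential families, Liang and Jordan (2008) express the curvature of a composite likelihood through conditional covariances, and compare estimators by decomposing variances. Our proof of Theorem 2 uses their idea. Marlin and de Freitas (2011) obtain the corresponding single-site Hessian for energy-based models by differentiating twice. Cai and Shi (2026) compute the curvature of the masked loss under a reweighting of two modes, which is a one-parameter case of $H=D$.

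**Functional inequalities.** Applying a Poincaré inequality to $v^\top s$ is the method of Koehler, Heckett and Risteski (2023) and Qin and Risteski (2023) for score matching. Formula (5) is standard for data augmentation and block dynamics (Liu, Wong and Kong, 1994; Caputo and Parisi, 2021). Appendix D follows the approach of Koehler et al. (Section 5.1), with a finite cover in place of Rademacher complexity. Its last step also appears in Cai and Shi.

**What is different here.** One could assemble a proof of Theorem 1 from these works by computing the Hessian, cancelling the second derivatives of the model, and matching the result with the gradient covariance. Our contribution is to replace those calculations by the centered identity (2). Obtaining a quadratic expansion from one derivative is in the spirit of Le Cam's differentiability in quadratic mean (van der Vaart, 1998, Chapter 7), although we use none of that theory.

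## 4 Conclusion

To second order, the excess masked-prediction loss is half the Dirichlet form of the log-likelihood ratio. A Poincaré inequality bounds this form from below, and enlarging the masks can only increase it. These two facts account for all three asymptotic theorems of Li et al.

---

# Supplementary Material

## A Proof of Lemma 1 and Theorem 1: Fast mixing implies small variance

The pair $(X,Y)$ takes finitely many values, so all error terms below are uniform and pass through expectations.

**Step 1: Center the log-likelihood ratio.** For $\theta=\theta^*+h$ with $h$ small, put
$$u:=\log(p_\theta/p),\qquad r:=u(X)-\mathbb E[u(X)\mid Y].$$
By (1), $p_\theta(\cdot\mid Y)$ is $p(\cdot\mid Y)$ reweighted by $e^u$ and normalized. A factor depending only on $Y$ cancels in the normalization, so $p_\theta(X\mid Y)=p(X\mid Y)\,e^r/\,\mathbb E[e^r\mid Y]$. Taking logarithms,
$$\boxed{\;\ell_\theta-\ell_{\theta^*}=-r+\log\mathbb E[e^r\mid Y].\;} \tag{2}$$

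**Step 2: Expand.** Assumption 1 gives $r=h^\top g+o(\|h\|)$. Since $\mathbb E[r\mid Y]=0$ exactly,
$$\log\mathbb E[e^r\mid Y]=\log\Big(1+\tfrac12\mathbb E[r^2\mid Y]+O(\|h\|^3)\Big)=\tfrac12\mathbb E[(h^\top g)^2\mid Y]+o(\|h\|^2).$$
Now read (2) pointwise, and then in expectation, where the term $-r$ vanishes:
$$\ell_\theta-\ell_{\theta^*}=-h^\top g+o(\|h\|), \tag{3}$$
$$L(\theta)-L(\theta^*)=\tfrac12h^\top Dh+o(\|h\|^2). \tag{4}$$
As $\mathbb Eg=0$, equation (3) gives $V=D$. Equation (4) gives $H=D$.

**Step 3: Apply the Poincaré inequality.** Given $Y$, the sequences $X$ and $X'$ are independent with the same law. Hence
$$\mathcal E(f,f)=\mathbb E\operatorname{Var}(f(X)\mid Y)=\mathbb E\big[(f(X)-\mathbb E[f(X)\mid Y])^2\big]. \tag{5}$$
For $f=v^\top s$ the right side is $v^\top Dv$, which completes the proof of Lemma 1. The Poincaré inequality for this $f$ reads $v^\top\mathcal Iv\le C\,v^\top Dv$. Thus $D\succeq\mathcal I/C\succ0$, and
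$$\Gamma_{PL}=D^{-1}DD^{-1}=D^{-1}\preceq C\,\mathcal I^{-1}.$$
Inversion reverses the order because $v^\top A^{-1}v=\max_w(2v^\top w-w^\top Aw)$ for $A\succ0$. ∎

## B Proof of Theorem 2: Larger masks never increase the variance

Independently of $X$, draw a uniform $(k+1)$-set $T\subseteq[N]$ and a uniform $k$-subset $K$ of $T$. Then $K$ is a uniform $k$-subset of $[N]$.

For fixed $K\subset T$, the vector $X_{-T}$ is a function of $X_{-K}$. So the least mean squared error in predicting $f(X)$ from $X_{-T}$ is at least that from $X_{-K}$. Averaging over $(K,T)$ and using (5) gives $\mathcal E_{k+1}(f,f)\ge\mathcal E_k(f,f)$, where the subscript is the mask size. By Lemma 1, $D_{k+1}\succeq D_k\succ0$. Inverting proves the claim. ∎

## C Proof of Proposition 1: Asymptotic normality

Write $|h|^2:=h^\top Dh$, and let $\hat{\mathbb E}$ be the sample average. Put $a_n:=D^{-1}\hat{\mathbb E}g$, and let $\delta_n$ be the $\ell_1$ distance between the empirical and true laws of $(X,Y)$. The central limit theorem gives
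$$\sqrt n\,a_n\xrightarrow{d}\mathcal N(0,D^{-1}),\qquad\delta_n=O_P(n^{-1/2}).$$
It suffices to show that $h_n:=\hat\theta_n-\theta^*$ equals $a_n+o_P(n^{-1/2})$.

**Step 1: Complete the square.** Split $\hat{\mathbb E}=\mathbb E+(\hat{\mathbb E}-\mathbb E)$. Applying (4) to the first part and (3) to the second gives
$$\hat L(\theta^*+h)-\hat L(\theta^*)=\tfrac12|h-a_n|^2-\tfrac12|a_n|^2+R_n(h),$$
where
$$|R_n(h)|\le\eta(|h|)\,(|h|+\delta_n)^2$$
for a deterministic nondecreasing function $\eta$ with $\eta(t)\to0$ as $t\to0$. Choose $\rho>0$ with $\eta(\rho)\le1/16$, and take $S\subseteq\{\theta:|\theta-\theta^*|\le\rho\}$.

**Step 2: Compare $h_n$ with $a_n$.** With probability tending to one, $\theta^*+a_n\in S$ and $\hat\theta_n$ minimizes $\hat L$ over $S$. On this event $t_n:=\max(|h_n|,|a_n|)\le\rho$, and $\frac12|h_n-a_n|^2\le R_n(a_n)-R_n(h_n)$. Therefore
$$|h_n-a_n|\le2\sqrt{\eta(t_n)}\,(t_n+\delta_n)\le\tfrac12(t_n+\delta_n). \tag{6}$$
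Since $t_n\le|a_n|+|h_n-a_n|$, this gives $t_n\le2|a_n|+\delta_n=O_P(n^{-1/2})$. Hence $\eta(t_n)\to0$ in probability, and the first inequality in (6) yields $|h_n-a_n|=o_P(n^{-1/2})$. ∎

## D Proof of Theorem 3: Finite-sample bound

**Step 1: Concentration.** Put $b:=\ln(1/\beta)$ and $t:=b\sqrt{\ln(M/\delta)/(2n)}$. Grouping the losses by sequence writes $\hat L(\theta)$ as an average of $n$ independent variables in $[0,b]$ with mean $L(\theta)$. Hoeffding's inequality gives
$$\mathbb P\{L(\theta)>\hat L(\theta)+t\}\le e^{-2nt^2/b^2}=\delta/M.$$
Take a union bound over one representative from each cell. Moving within a cell changes each of $L$ and $\hat L$ by at most $\epsilon/2$. So with probability at least $1-\delta$, we have $L(\theta)\le\hat L(\theta)+t+\epsilon$ for all $\theta$.

**Step 2: From the loss to total variation.** By Pinsker's inequality and the definition of $\bar C_{AT}$,
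$$2D_{\rm TV}(p,p_\theta)^2\le D_{\rm KL}(p,p_\theta)\le\bar C_{AT}(p_\theta)\big(L(\theta)+\mathbb E\log p(X\mid Y)\big)\le\bar C_{AT}(p_\theta)\,L(\theta).$$
Substituting the bound from Step 1 finishes the proof. ∎
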